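\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\begin{center}
{\bf\LARGE Sharp Support Conditions for the Identifiability of Smooth Transition GARCH Models}

\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many support points the innovation distribution needs for the smooth transition GARCH($p,q,d$) model to be identifiable. Five points suffice for all orders and all parameters with a genuine transition, even when the delay is unknown, and four points do not. For smaller supports with a nondegenerate squared innovation, identifiability can fail only if the volatility takes finitely many values. Once the other parameters are fixed, it fails for at most countably many intercepts.
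\end{abstract}

\section{Introduction}\label{sec:intro}

Consistency proofs for estimators of a volatility model $X_t=\sigma_t\eta_t$ rest on the identifiability condition
\begin{align}\label{ID}
\sigma_t^2(\theta)=\sigma_t^2(\theta^\circ)\ \text{a.s. implies}\ \theta=\theta^\circ,
\end{align}
where $\theta^\circ$ is the true parameter. In the classical models, (\ref{ID}) asks very little of the innovations. Apart from conditions on the lag polynomials, GARCH($p,q$) models need only a nondegenerate $\eta_t^2$ (see \cite{BHK2003} and \cite{FZ2004}), and asymmetric GARCH models need only three support points (see \cite{SM2006}). \cite{DRS2021} related identifiability in general observation-driven models to the agreement of two recursions on the attainable states. They obtained explicit necessary and sufficient conditions when the recursion is linear in a known transform of the observations.

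Less is known for the smooth transition GARCH (STGARCH) model of \cite{GR1998}, in which the transform depends on an unknown smoothness parameter. \cite{MV2009} and \cite{MS2011} treated first-order models, allowing more flexible transition functions than we do. For arbitrary orders, the strongest result we know is Theorem~1 of \cite{NL2016}. It establishes (\ref{ID}) when a transition is present, the delay is known, and the support of $\eta_t$ is $\R$. Its proof lets the innovation tend to $\pm\infty$, and the authors point out that a support such as $\mathbb{Z}$ also works. Finitely supported laws, such as the one generated by a residual bootstrap, are out of reach of that argument.

In this paper, we replace full support by the existence of five support points, show that five cannot be lowered to four, and identify the delay along with the other parameters. We also treat laws with two, three or four support points. There, the condition used for linear GARCH models, nondegeneracy of $\eta_t^2$, turns out to be sufficient outside a thin set of parameters.

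Section~\ref{sec:ex} gives two counterexamples and explains the method. Section~\ref{sec:main} states the results, which are proved in the Appendix.

\section{Motivation and examples}\label{sec:ex}

Throughout, $\{\eta_t\}$ is iid with mean $0$, variance $1$ and support $\cS$, and $\cF_t=\sigma(X_s:s\le t)$. The volatility $\sigma_t>0$ is $\cF_{t-1}$-measurable and $\eta_t$ is independent of $\cF_{t-1}$. We put
\[
F(x)=\frac{1}{1+e^x}-\frac12=-\frac12\tanh\frac x2 .
\]

We begin with the device of \cite{NL2016}. Suppose that $\sum_{j=1}^m\xi_j\phi_j(X_t)=0$ a.s., where the $\phi_j$ are continuous and the $\xi_j$ are $\cF_{t-1}$-measurable. Independence and continuity give
\begin{align}\label{peel}
P\Big\{\sum_{j=1}^m\xi_j\phi_j(x)=0\ \text{for all}\ x\in\sigma_t\cS\Big\}=1.
\end{align}
Say that $\cS$ \emph{separates} $\{\phi_1,\dots,\phi_m\}$ if these functions are linearly independent on $s\cS$ for every $s>0$. In that case (\ref{peel}) forces every $\xi_j$ to vanish. By induction on $n$, the products $\phi_{j_1}(X_{t-1})\cdots\phi_{j_n}(X_{t-n})$ are then linearly independent random variables. For instance, $\cS$ separates $\{1,x^2\}$ exactly when $\eta_t^2$ is nondegenerate.

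Two obstructions already appear in the first-order model
\begin{align}\label{first}
\sigma_t^2=\omega+\{a+bF(\gamma X_{t-1})\}X_{t-1}^2+\beta\sigma_{t-1}^2,\qquad |b|\le 2a.
\end{align}

\begin{example}\label{ex:rad}
If $\eta_t^2=1$ a.s., then $X_t^2=\sigma_t^2$, so $a$ and $\beta$ enter (\ref{first}) only through $a+\beta$. This is the familiar obstruction from linear GARCH models.
\end{example}

\begin{example}\label{ex:four}
Let $f(x)=x^2\{10^{-3}+(1+e^x)^{-1}\}$. Then $f(0)=0$, $f(2)>1/4$, $f(10)<1/4$, and $f(x)\to\infty$ as $x\to\pm\infty$. Hence $f=1/4$ at four points
\[
x_1<0<x_2<2<x_3<10<x_4 .
\]
Give these points positive probabilities so that the mean is zero, and let $s^2$ be the variance. Let $\{X_t\}$ be iid with this law, and put $\sigma_t=s$ and $\eta_t=X_t/s$. For \emph{every} $\kappa\in(0,4s^2)$, equation (\ref{first}) holds with
\[
\gamma=1,\qquad \omega=s^2-\kappa/4,\qquad a=\kappa(1/2+10^{-3}),\qquad b=\kappa,\qquad\beta=0 .
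\]
Thus (\ref{ID}) fails, although $b\ne0$, $\gamma>0$ and $\cS$ has four points. Dropping $x_4$, or $x_3$ and $x_4$, gives examples with three or two points in which $\eta_t^2$ is still nondegenerate.
\end{example}

The device (\ref{peel}) does not directly reach five points either. In a higher-order model, comparing two smoothness parameters leads to the six functions $1$, $x^2$, $F(\gamma x)$, $x^2F(\gamma x)$, $F(\gamma^\circ x)$ and $x^2F(\gamma^\circ x)$, which are linearly dependent on any five points. We therefore also use the variation of $\sigma_t$. If $\sigma_t$ takes infinitely many values, two competing recursions must agree along an analytic arc of states, and we show that this contradicts a transcendence theorem of \cite{Ax1971}. If $\sigma_t$ takes finitely many values, a counting argument restricts the lags of both recursions so severely that five points are enough.

\section{Identifiability in smooth transition GARCH models}\label{sec:main}

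\subsection{Innovations with at least five support points}

Fix $p\ge0$ and $q\ge1$. The STGARCH($p,q,d$) model is $X_t=\sigma_t\eta_t$ with
\begin{align}\label{model}
\sigma_t^2=\omega+\sum_{i=1}^qa_iX_{t-i}^2+L_tF(\gamma X_{t-d})+\sum_{j=1}^p\beta_j\sigma_{t-j}^2,
\qquad L_t=\sum_{i=1}^qb_iX_{t-i}^2 .
\end{align}
The parameter $\theta=(\gamma,\omega,a_1,\dots,a_q,b_1,\dots,b_q,\beta_1,\dots,\beta_p,d)$ ranges over the set $\Theta$ defined by
\[
\gamma\ge0,\quad\omega>0,\quad |b_i|\le2a_i,\quad\beta_j\ge0,\quad\sum_{j=1}^p\beta_j<1,\quad d\in\{1,\dots,q\}.
\]
This is the parameter space of \cite{NL2016}, who write $\alpha_{1i},\alpha_{2i}$ for $a_i,b_i$, enlarged by the delay.

Let $\{(\sigma_t,\eta_t)\}$ be a strictly stationary solution of (\ref{model}) with parameter $\theta^\circ\in\Theta$. Quantities belonging to $\theta^\circ$ carry the superscript $\circ$. Put $\beta(z)=1-\sum_j\beta_jz^j$ and
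\[
c_t=\omega+\sum_{i=1}^qa_iX_{t-i}^2+L_tF(\gamma X_{t-d}),\qquad \sigma_t^2(\theta)=\beta(B)^{-1}c_t,
\]
with $B$ the backshift operator. We call $\theta^\circ$ \emph{identifiable} if it is the only $\theta\in\Theta$ such that $\sigma_t^2(\theta)=\sigma_t^2$ a.s. for some $t$.

\begin{theorem}\label{thm:five}
Suppose that
\begin{itemize}
\item[(a)] $\gamma^\circ>0$ and $b_i^\circ\ne0$ for some $i$;
\item[(b)] $\cS$ has at least five points.
\end{itemize}
Then $\theta^\circ$ is identifiable. For every $p$, $q$ and $d^\circ$, this becomes false if five is replaced by four.
\end{theorem}

\begin{remark}
Condition (a) is the same as in Theorem~1 of \cite{NL2016}, so that result is a special case of ours. As there, the orders may be overspecified and no condition on common zeros is needed.
\end{remark}

\begin{remark}
Suppose that (b) holds and (a) fails. Interchanging the two parameters in Theorem~\ref{thm:five} shows that every $\theta$ with $\sigma_t^2(\theta)=\sigma_t^2$ a.s. also violates (a). The question is then one about linear GARCH models, answered in \cite{FZ2004}. Hence the partial identification result in Theorem~2 of \cite{NL2016} also holds with five support points.
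\end{remark}

\subsection{Innovations with smaller support}

The next theorem allows as few as two support points. It shows that Example~\ref{ex:four} is exceptional in several respects.

\begin{theorem}\label{thm:two}
Suppose that (a) holds and $\eta_t^2$ is nondegenerate. Then $\theta^\circ$ is identifiable under any one of the following conditions:
\begin{itemize}
\item[(c)] the support of $\sigma_t$ is infinite;
\item[(d)] $a_i^\circ>0$ for some $i>d^\circ$;
\item[(e)] $\cS=-\cS$;
\item[(f)] $\omega^\circ$ lies outside a certain countable set, which depends only on $\cS$ and the other components of $\theta^\circ$.
\end{itemize}
\end{theorem}

\begin{remark}
As in Example~\ref{ex:rad}, nondegeneracy of $\eta_t^2$ is necessary whenever $\beta_j^\circ>0$ for some $j\le q$. If such a parameter satisfies (a) and (d), it is therefore identifiable if and only if $\eta_t^2$ is nondegenerate. We do not classify the remaining cases, in which $\cS$ has at most four points and either $\eta_t^2=1$ or all of (c)--(f) fail.
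\end{remark}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We first fix terminology and list the tools. The theorems are then deduced from Lemmas~\ref{lem:zeros}--\ref{lem:three}, which are proved afterwards and do not depend on them.

Put $r=\max(p,q)$, $a(z)=\sum_ia_iz^i$ and $b(z)=\sum_ib_iz^i$. Coefficients with indices out of range are zero. Since $|F|<1/2$, we have $a_i+b_iF>0$ whenever $a_i>0$, while $a_i=0$ implies $b_i=0$.

Call $\theta$ \emph{compatible} if the given process satisfies (\ref{model}) with $\theta$. By stationarity, $\sigma_t^2(\theta)=\sigma_t^2$ a.s. for one $t$ implies compatibility. It thus suffices to show that a compatible $\theta\in\Theta$ equals $\theta^\circ$. Two compatible parameters play symmetric roles. If $\theta$ violates (a), its recursion is unchanged on setting $b=0$ and $(\gamma,d)=(\gamma^\circ,d^\circ)$, and we always do so.

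A \emph{block} is a finite sequence of pairs $(s_t,\eps_t)$ indexed by consecutive times. We call $\eps_t$ a \emph{letter} and put $x_t=s_t\eps_t$. On a block, (\ref{model}) and $L_t$ are read with $s_t,x_t$ in place of $\sigma_t,X_t$. A block of length $n$ is \emph{admissible} if it lies in the support of $((\sigma_t,\eta_t))_{t=1}^n$. Continuity and independence give two properties.
\begin{itemize}
\item[(P1)] Sub-blocks of an admissible block are admissible, and each $s_t\ge\sqrt{\omega^\circ}$ lies in the support of $\sigma_1$. Every compatible recursion holds at each time for which the entries it involves are present.
\item[(P2)] For $n\ge r$, the admissible blocks of length $n+1$ are exactly those obtained from an admissible block of length $n$ by appending $(s,\eps)$, where $s$ is given by the recursion and $\eps\in\cS$ is arbitrary.
\end{itemize}

In the following three facts, functions are real-analytic on a fixed open interval. Fields contain $\R$ and consist of quotients of such functions, and $\trdeg$ is the transcendence degree over $\R$.
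\begin{itemize}
\item[(T1)] A subset of $\R^N$ defined by finitely many equations and inequalities between polynomials in the coordinates and in exponentials of linear forms is a finite union of connected analytic submanifolds \citep{Wilkie1996,DM1994}. So if a coordinate takes infinitely many values on the set, it is nonconstant along some analytic arc in the set.
\item[(T2)] If the $\Q$-span of $y_1,\dots,y_m$ modulo constants has dimension $k\ge1$, then $\trdeg\R(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge k+1$ \citep[Theorem~3]{Ax1971}.
\item[(T3)] Let $K$ be a field, $y$ a function, $\lambda,\mu>0$ and $\nu=\dim_\Q(\Q\lambda+\Q\mu)$. Suppose that $F(\lambda y)\in K$, or that $\lambda\ne\mu$ and $1,F(\lambda y),F(\mu y)$ are linearly dependent over $K$. Then adjoining $e^{\lambda y}$ and $e^{\mu y}$ raises $\trdeg K$ by at most $\nu-1$.
\end{itemize}
Fact (T3) is immediate if $\nu=2$ or $F(\lambda y)\in K$. Otherwise $e^{\lambda y}=Y^m$ and $e^{\mu y}=Y^n$ for a function $Y$ and positive integers $m\ne n$. If $Y$ were transcendental over $K$, expansion in powers of $Y$ would show that $1$, $(1+Y^m)^{-1}$ and $(1+Y^n)^{-1}$ are linearly independent over $K$. So $Y$ is algebraic over $K$.

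\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:five}.}
The last assertion follows from Example~\ref{ex:four}, with its coefficients placed at lag $d^\circ$ and those of all other lags set to zero. For the first, let $\theta$ be compatible. Then
\begin{align}\label{R}
\beta^\circ(B)c_t-\beta(B)c_t^\circ=0\quad\text{a.s.}
\end{align}
By Lemma~\ref{lem:zeros}, $\cS$ separates $\Phi_1=\{1,x^2,F(\gamma^\circ x),x^2F(\gamma^\circ x)\}$. If $0<\gamma\ne\gamma^\circ$, it also separates $\Phi_2=\{1,F(\gamma x),F(\gamma^\circ x)\}$.

Suppose first that $\gamma=\gamma^\circ$. Products formed from $\Phi_1$ are linearly independent, so we may equate coefficients in (\ref{R}). Attaching $z^iw^j$ to $X_{t-i}^2F(\gamma^\circ X_{t-j})$ gives
\[
\beta^\circ(zw)\,b(z)\,w^d=\beta(zw)\,b^\circ(z)\,w^{d^\circ}.
\]
Since $b^\circ\ne0$, the lowest power of $w$ yields $d=d^\circ$ and $b=b^\circ$, and hence $\beta=\beta^\circ$. The remaining coefficients give $a=a^\circ$ and $\omega=\omega^\circ$.

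Now suppose that $\gamma\ne\gamma^\circ$. By our convention both parameters satisfy (a), so we may assume $d^\circ\le d$. With $\beta(z)=\sum_k\pi_kz^k$, equation (\ref{R}) reads $A_0+\sum_{i\ge1}U_{t,i}X_{t-i}^2=0$, where the $A_i$ are constants and
\[
U_{t,i}=A_i+\sum_{k\ge0}\big\{\pi_k^\circ b_{i-k}F(\gamma X_{t-d-k})-\pi_kb_{i-k}^\circ F(\gamma^\circ X_{t-d^\circ-k})\big\}
\]
is $\cF_{t-d^\circ}$-measurable. Applying (\ref{peel}) successively to $X_{t-1},\dots,X_{t-d^\circ+1}$ gives $U_{t,i}=0$ for $i<d^\circ$. As $\cS$ separates $\Phi_2$, the terms with $k=0$ show that
\begin{align}\label{early}
b_i=b_i^\circ=0,\qquad i<d^\circ .
\end{align}
Therefore (\ref{R}) reduces to
\begin{align}\label{reduced}
C_t+A_{d^\circ}X_{t-d^\circ}^2+L_tF(\gamma X_{t-d})-L_t^\circ F(\gamma^\circ X_{t-d^\circ})=0\quad\text{a.s.},
\end{align}
where $C_t$ is $\cF_{t-d^\circ-1}$-measurable. If $d>d^\circ$, we apply (\ref{peel}) to $X_{t-d^\circ}$ with the system $\Phi_1$. This gives $b_{d^\circ}^\circ=0$ and $\sum_{i>d^\circ}b_i^\circ X_{t-i}^2=0$, so $b^\circ=0$, contrary to (a). Thus $d=d^\circ$.

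The set $\cS$ contains points $u,v$ with $0<|u|<|v|$. Since $\theta\ne\theta^\circ$, Lemma~\ref{lem:infinite} shows that $\sigma_t$ has finite support. By Lemma~\ref{lem:finite}(i), applied to both parameters, $b_i=b_i^\circ=0$ for $i>d$. In view of (\ref{early}), the only nonzero transition coefficients are $b_d$ and $b_d^\circ$. By Lemma~\ref{lem:finite}(ii), at most one $\eps\in\cS$ has $b_d\eps\le0$, and at most one has $b_d^\circ\eps\le0$. Hence $b_db_d^\circ>0$, and one of the open half-lines bounded by $0$ contains four points of $\cS$. But (\ref{reduced}) and (\ref{peel}) show that
\[
x^2\{A_d+b_dF(\gamma x)-b_d^\circ F(\gamma^\circ x)\}
\]
is constant on $s\cS$ for some $s>0$. This contradicts Lemma~\ref{lem:zeros}(iii).
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:two}.}
Since $\eta_t$ is centered and $\eta_t^2$ is nondegenerate, either $\cS=\{-c,0,c\}$ or $\cS$ contains $u,v$ with $0<|u|<|v|$. Lemma~\ref{lem:three} settles the first case, so we assume the second. Then (c) suffices by Lemma~\ref{lem:infinite}, and (d) implies (c) by Lemma~\ref{lem:finite}(i).

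Under (e), $\cS$ contains $\pm u$ and $\pm v$. It separates $\Phi_2$ by Lemma~\ref{lem:zeros}(i), and it separates $\Phi_1$, as one sees by taking even and odd parts. The proof of Theorem~\ref{thm:five} therefore applies up to the use of Lemma~\ref{lem:finite}(ii). That lemma already gives a contradiction, because each half-line contains two points of $\cS$.

For (f), we may assume that (d) fails, and we drop the superscripts. Fix all components of $\theta$ except $\omega$. We show that $\sigma_t$ can have finite support for only countably many $\omega$.

Consider two maps on the admissible blocks of length $r$ with letters in $\{u,v\}$: append an entry with letter $u$, or with letter $v$, and delete the first entry. If $\sigma_t$ has finite support, there is a minimal nonempty finite set of such blocks closed under both maps. By minimality, each of its blocks is the image of one of its blocks. Hence each $s$-entry occurs as the value appended to some block. The \emph{pattern} of the set consists of the number of blocks, their letters, and the action of the two maps. There are countably many patterns. For a given pattern, $\omega$ and the positive $s$-entries solve a finite system of the type in (T1), made of instances of (\ref{model}) and equalities between overlapping entries. It suffices to show that $\omega$ takes finitely many values on its solution set.

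If not, take an analytic arc of solutions on which $\omega$ is nonconstant. By (\ref{model}), some $s$-entry is nonconstant. Choose entries $y_1,\dots,y_k$, $k\ge1$, forming a basis of the real span of all $s$-entries modulo constants. The field $K=\R(y_1,\dots,y_k)$ contains all $s$-entries.

Fix $j$, and start from a block at times $-r,\dots,-1$ for which $s_0=y_j$. For any continuation by letters in $\{u,v\}$, the recursion at time $d$ gives
\[
\omega+L_dF(\gamma\eps_0y_j)\in K,\qquad L_d\in K .
\]
Let $m$ be the first index with $b_m\ne0$. Since (d) fails, $m\le d$. Switching the letter $\eps_{d-m}$ changes $L_d$ by $\pm b_m(v^2-u^2)s_{d-m}^2$, so $L_d\ne0$ for some continuation. Subtract from its relation the relation for any continuation with the other value of $\eps_0$. As $F$ is odd, we find that $1$, $F(\gamma|u|y_j)$ and $F(\gamma|v|y_j)$ are linearly dependent over $K$.

Let $\nu=\dim_\Q(\Q u+\Q v)$. By (T3), adjoining all $e^{\gamma|u|y_j}$ and $e^{\gamma|v|y_j}$ to $K$ gives a field of transcendence degree at most $k+k(\nu-1)=k\nu$. The exponents span a $\Q$-space of dimension $k\nu$ modulo constants, so this contradicts (T2).
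\hfill$\Box$

\begin{lemma}\label{lem:zeros}
Let $\gamma,\gamma'>0$ be distinct.
\begin{itemize}
\item[(i)] A nontrivial linear combination of $1,F(\gamma x),F(\gamma'x)$ has at most three real zeros.
\item[(ii)] A nontrivial linear combination of $1,x^2,F(\gamma x),x^2F(\gamma x)$ has at most four real zeros.
\item[(iii)] If $bb'>0$ and $A,C\in\R$, the equation $x^2\{A+bF(\gamma x)-b'F(\gamma'x)\}=C$ has at most three positive and at most three negative solutions.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
(i) The ratio $\cosh(\gamma x/2)/\cosh(\gamma'x/2)$ is strictly monotone in $|x|$. Hence the derivative of a nonconstant combination has at most two zeros, and Rolle's theorem applies.

(ii) Rescale so that $\gamma=1$. Multiplication by $1+e^x$ turns the combination into $P(x^2)-Q(x^2)e^x$, where $P,Q$ are affine and not both zero. If they are proportional, there are at most three zeros. Otherwise they have no common zero, and the constant $\Delta=P'Q-PQ'$ is nonzero. Replacing $x$ by $-x$ and interchanging $P$ and $Q$ if necessary, assume $\Delta>0$. Then $\rho=P/Q$ is an orientation-preserving homeomorphism of the projective line, and the equation is $e^x=\rho(x^2)$.

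Suppose that there are five solutions. Their moduli are distinct, say $|x_1|<\dots<|x_5|$. As $\rho$ preserves cyclic order, the sequence $x_1,\dots,x_5,x_1$ has exactly one descent. For $i\ge2$, the step to $x_i$ is a descent if and only if $x_i<0$. The last step is a descent if and only if $x_5>0$. So the descent is one of the last two steps, and $x_2,x_3,x_4>0$. Also, $\rho$ maps $[x_1^2,x_4^2]$ onto $[e^{x_1},e^{x_4}]$. Put
\[
D(x)=\log\rho(x^2)-x,\qquad\Psi(x)=2\Delta x-P(x^2)Q(x^2).
\]
Wherever $D$ is defined, $D'$ has the sign of $\Psi$. Thus $\Psi$ has a zero in each of $(x_2,x_3)$ and $(x_3,x_4)$.

If $x_5<0$, then $\rho$ passes through $\infty$ and $0$ on $(x_4^2,x_5^2)$. The quadratic $PQ$ is positive at $x_4^2$ and has both zeros to the right of it, so it decreases on $[0,x_4^2]$. Then $\Psi$ is strictly increasing on $(0,x_4)$, a contradiction.

If $x_5>0$, then $D$ is defined on $[|x_1|,x_5]$, and $\Psi$ has a third zero in $(x_4,x_5)$. The polynomial $\Psi$ contains only the powers $0,1,2,4$. By Descartes' rule, these four coefficients alternate in sign and there is no other positive zero. Since $\Delta>0$, we get $\Psi(0)<0$, and so $\Psi<0$ on $[0,x_2]$. Hence $D(|x_1|)>D(x_2)=0$, whereas $D(|x_1|)=x_1-|x_1|\le0$.

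(iii) Replacing $x$ by $-x$ changes the signs of both $b$ and $b'$, so it suffices to exclude four positive solutions. Given four, divide the equation by $x^2$, apply Rolle's theorem, multiply by $x^3$ and put $e^w=\gamma x/2$. We find that
\[
\psi(w)=k(w)-\kappa k(w+\tau),\qquad k(w)=e^{3w}\sech^2(e^w),
\]
takes some value $C'$ at three points, where $\kappa>0$ and $\tau=\log(\gamma'/\gamma)\ne0$.

Put $y=e^w$, $g=2y\tanh y$, $m=2y^2\sech^2y$ and $h=3-g$. Differentiation in $w$ gives $k'=hk$, $g'=g+m$ and $g''=g+mh$. So $k'$ has a single zero $w^*$, at which it changes sign, and for $w\ne w^*$,
\[
-h^2(\log|k'|)''=(g'+m)h^2+gh+(g')^2>gh+g^2=3g>0 .
\]
At a zero of $\psi'$, the points $w$ and $w+\tau$ lie on the same side of $w^*$ and $k'(w)/k'(w+\tau)=\kappa$. By strict concavity of $\log|k'|$, this ratio is strictly monotone on each side. Thus $\psi'$ has at most two zeros.

By Rolle's theorem, $\psi-C'$ then has exactly three zeros, all simple, and is strictly monotone beyond the outer two. Its limits at $\pm\infty$ must be nonzero and of opposite signs. This is impossible, as both equal $-C'$.
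\hfill$\Box$

\begin{lemma}\label{lem:infinite}
Suppose that (a) holds, that $\cS$ contains $u,v$ with $0<|u|<|v|$, and that $\sigma_t$ has infinite support. Then $\theta^\circ$ is the only compatible parameter in $\Theta$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\theta\ne\theta^\circ$ be compatible.

\emph{Step 1: reduction.} We may assume one of the following.
\begin{itemize}
\item[(A)] $(\gamma,d)=(\gamma^\circ,d^\circ)$ and $b\ne b^\circ$. Either $\theta\in\Theta$, or $\theta$ stands for a compatible recursion of order at most $r$ with $b=0$ and arbitrary real coefficients.
\item[(B)] $(\gamma,d)\ne(\gamma^\circ,d^\circ)$, $\gamma>0$ and $d\ge d^\circ$.
\end{itemize}
Indeed, by our convention and by symmetry, only the case $(\gamma,d,b)=(\gamma^\circ,d^\circ,b^\circ)$ needs attention. There,
\[
\omega-\omega^\circ+\sum_{i=1}^r\{(a_i-a_i^\circ)X_{t-i}^2+(\beta_i-\beta_i^\circ)\sigma_{t-i}^2\}=0\quad\text{a.s.}
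\]
There is a first $j$ with $(a_j,\beta_j)\ne(a_j^\circ,\beta_j^\circ)$. Applying (\ref{peel}) to $X_{t-j}$ gives $a_j=a_j^\circ$, so $\beta_j\ne\beta_j^\circ$. Solving for $\sigma_{t-j}^2$ yields a compatible recursion with $b=0$, which we take as $\theta$ in (A).

Put $M_t=L_t^\circ-L_t$ in case (A) and $M_t=L_t^\circ$ in case (B). This is a nonzero linear form in the lagged squares. Let $m$ be its first lag with a nonzero coefficient.

\emph{Step 2: an analytic arc.} Let $n=12r^2$. Take as unknowns $s_t>0$ and $x_t$ for $-r\le t<0$, together with one positive number for each word in $u,v$ of length at most $n$. Along a word $\eps_0\cdots\eps_{n-1}$, let $s_t$ be the unknown attached to its prefix of length $t$, and let $x_t=s_t\eps_t$. Impose both recursions at times $0,\dots,n$ along every word. By (P1) and (P2), almost every value of $(\sigma_t,X_t)_{-r\le t<0}$ extends to a solution with $s_0=\sigma_0$. So (T1) provides an analytic arc of solutions on which $s_0$ is nonconstant. From now on, all quantities are functions on this arc.

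The two choices of $\eps_t$ give values of $M_{t+m}$ that differ by a nonzero multiple of $s_t^2$. Choosing the letters successively, we fix a word for which
\begin{align}\label{Mnonzero}
M_t\not\equiv0,\qquad m\le t\le n .
\end{align}

\emph{Step 3: if $0\le T\le n-r$ and $s_T$ is nonconstant, then so is one of $s_{T+1},\dots,s_{T+r}$.} Suppose that these are all constant. Consider $\theta^\circ$, and in case (A) with $b\ne0$ also $\theta$. For each parameter considered, let $\ell$ be the last lag with $a_\ell+\beta_\ell>0$. If $\ell>d^\circ$, its recursion at time $T+\ell$ says that a positive constant times $s_T^2$ is constant, which is false. So $\ell\le d^\circ$ for each of them, whence $m\le d^\circ$. By (\ref{Mnonzero}), $L_{T+d^\circ}\not\equiv0$ for one of them. Its recursion at time $T+d^\circ$ reads
\[
(k_1+k_2s_T^2)F(\gamma^\circ\eps_Ts_T)=k_3+k_4s_T^2,
\]
with constants $k_i$ and $(k_1,k_2)\ne(0,0)$. By Lemma~\ref{lem:zeros}(ii), $s_T$ takes at most four values and is constant, a contradiction.

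\emph{Step 4: the real span of $s_0,\dots,s_{n-r}$ modulo constants has dimension at most $5r$.} For $0\le t\le n-r+1$, let $K_t$ consist of all quotients of analytic functions that are algebraic over
\[
\R\big(s_j,x_j\ (-r\le j<0),\quad e^{\gamma x_j},e^{\gamma^\circ x_j}\ (-r\le j<t)\big).
\]
By induction with the recursion of $\theta^\circ$, we have $s_j\in K_t$ for $j<t+d^\circ$. Let $W_t$ be the $\Q$-span of $\gamma x_j$ and $\gamma^\circ x_j$, $0\le j<t$, modulo constants, and put
\[
\delta_t=\trdeg K_t-\dim_\Q W_t .
\]
Then $\delta_0\le4r$, and $\delta_t\ge0$ by (T2). Adjoining one exponential raises the transcendence degree by at most one. It does not raise it at all if the exponent is a constant plus a rational combination of earlier exponents. Hence $\delta_t$ is nonincreasing.

Let $r\le t\le n-r$, and subtract the two recursions at time $t+d^\circ$. In case (A), and in case (B) with $d>d^\circ$, we get $M_{t+d^\circ}F(\gamma^\circ x_t)\in K_t$. In case (B) with $d=d^\circ$, we have $\gamma\ne\gamma^\circ$ and
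\[
M_{t+d^\circ}F(\gamma^\circ x_t)-L_{t+d^\circ}F(\gamma x_t)\in K_t .
\]
The coefficients belong to $K_t$. By (\ref{Mnonzero}) and (T3), $\trdeg K_{t+1}\le\trdeg K_t+\nu-1$, where $\nu=\dim_\Q(\Q\gamma+\Q\gamma^\circ)$. If $s_t$ is outside the real span of $1,s_0,\dots,s_{t-1}$, then $\dim W_{t+1}=\dim W_t+\nu$, and so $\delta_{t+1}<\delta_t$. This can happen at most $4r$ times, which proves the claim.

\emph{Step 5: conclusion.} For $0\le j\le5r$, let $I_j=\{jr,\dots,n-r-jr\}$, and let $k_j$ be the dimension of the real span of $\{s_t:t\in I_j\}$ modulo constants. The sequence $k_j$ is nonincreasing. Each $I_j$ contains at least $r$ consecutive times, so Steps 3 and 4 give $1\le k_j\le5r$. Hence $k_j=k_{j+1}=k$ for some $j$. Choose $t_1,\dots,t_k\in I_{j+1}$ such that $s_{t_1},\dots,s_{t_k}$ form a basis of this common span. Then $K=\R(s_{t_1},\dots,s_{t_k})$ contains $s_t$ for every $t\in I_j$.

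For $t\in I_{j+1}$, use at time $t+d^\circ$ the difference of the recursions in case (A), and the recursion of $\theta^\circ$ in case (B). Only times in $I_j$ are involved, so $M_{t+d^\circ}$ and $M_{t+d^\circ}F(\gamma^\circ x_t)$ belong to $K$. By (\ref{Mnonzero}), $e^{\gamma^\circ x_t}\in K$. Thus $K$ contains the $k$ functions $\gamma^\circ x_{t_i}$, which are linearly independent modulo constants, together with their exponentials. Since $\trdeg K\le k$, this contradicts (T2).
\hfill$\Box$

\begin{lemma}\label{lem:finite}
Suppose that $\sigma_t$ has finite support and that $\theta\in\Theta$ is compatible.
\begin{itemize}
\item[(i)] If $\cS$ contains $u,v$ with $0<|u|<|v|$, then $a_i=b_i=0$ for all $i>d$.
\item[(ii)] If $b_d\ne0$ and $b_i=0$ for $i\ne d$, then at most one $\eps\in\cS$ has $b_d\eps\le0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
(i) Suppose that the last lag $q^*$ with $a_{q^*}>0$ exceeds $d$. Let $\ell\ge q^*$ be the last lag with $a_\ell+\beta_\ell>0$, and put $k=\ell-q^*$. For $n\ge r$, let $\cB_n$ be the set of admissible blocks of length $n$ with letters in $\{u,v\}$. It is finite and nonempty, and $|\cB_{n+1}|=2|\cB_n|$ by (P2).

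In a block starting at time $0$, the recursion at time $\ell$ is affine in $s_0^2$, with slope $\beta_\ell+\{a_\ell+b_\ell F(\gamma x_{\ell-d})\}\eps_0^2>0$. So $s_0$ is determined by $\eps_0$ and the later entries. The map $\cB_{n+1}\to\{u,v\}\times\cB_n$ that forgets $s_0$ is therefore injective, and by counting it is bijective. In other words, \emph{every block in $\cB_n$ can be extended to the left with either letter.}

Let $s^*$ be the largest $s$-entry occurring in these blocks. By extending to the left, truncating and using (P2), we obtain an admissible block at times $0,\dots,k+r$ with $s_0=s^*$ and all letters equal to $v$. Keep its entries at times $k+1,\dots,k+r$. Extend them to the left with letter $u$ at time $k$ and letter $v$ at times $k-1,\dots,0$, and call the new values $s_k',\dots,s_0'$.

If $k\ge1$, then $\beta_\ell>0$. For $1\le j\le k$, the recursion at time $j+\ell$ involves $x_t$ only for $t>k$ and $s_t$ only for $t\ge j$. Descending induction gives $s_j'=s_j$ for these $j$. For any $k\ge0$, the recursion at time $\ell$ now gives
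\[
\beta_\ell(s_0')^2+wu^2(s_k')^2=\beta_\ell s_0^2+wv^2s_k^2,\qquad w=a_{q^*}+b_{q^*}F(\gamma x_{\ell-d})>0 .
\]
Here $w$ is common to both blocks because $\ell-d>k$. Whether $k=0$ or $k\ge1$, it follows that $s_0'>s^*$, a contradiction.

(ii) On the half-line $\{b_dx\le0\}$, the function $x^2\{a_d+b_dF(\gamma x)\}$ is strictly increasing in $|x|$. Suppose that this half-line contains $u,v\in\cS$ with $|u|<|v|$, where now $u=0$ is allowed. Fix an admissible block of length $r$ ending at time $0$. For $0\le j\le n$, let path $j$ continue it with letter $u$ at times $1,\dots,jd$ and with letter $v$ afterwards.

By induction on time, $s_t$ and $|x_t|$ are at least as large on path $j-1$ as on path $j$. The inequality for $|x_{jd}|$ is strict. It is then strict for both $s_t$ and $|x_t|$ at $t=(j+1)d,(j+2)d,\dots$. Thus $s_{(n+1)d}$ takes $n+1$ different values. As $n$ is arbitrary, the support of $\sigma_t$ is infinite, a contradiction.
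\hfill$\Box$

\begin{lemma}\label{lem:three}
If (a) holds and $\cS=\{-c,0,c\}$, then $\theta^\circ$ is the only compatible parameter in $\Theta$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\theta$ be compatible. Appending zeros drives $s_t^2$ to $h=\omega^\circ/\beta^\circ(1)$. Supports are closed, so the blocks with all entries equal to $(\sqrt h,0)$ are admissible, and $\omega/\beta(1)=h$. Both recursions then hold on every path that starts in this state and has finitely many nonzero letters, which we call shocks. On such a path,
\[
\sum_t(s_t^2-h)z^t=\frac{a(z)\sum_tx_t^2z^t+N(z)}{\beta(z)},\qquad N(z)=\sum_tL_tF(\gamma x_{t-d})z^t,
\]
and the same holds for $\theta^\circ$. Averaging over the sign of a single shock gives $a/\beta=a^\circ/\beta^\circ$. Hence $N/\beta=N^\circ/\beta^\circ$ on all these paths.

With a shock at time $0$ and at most one more, at time $j\ge1$,
\[
N(z)=z^d(b_dx_0^2+b_{d-j}x_j^2)F(\gamma x_0)+z^{d+j}(b_dx_j^2+b_{d+j}x_0^2)F(\gamma x_j).
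\]
The first term is even in $x_j$ and the second is odd, so they can be compared separately. For $\theta^\circ$, one of them can be made nonzero: take $x_j=0$ if $b_{d^\circ}^\circ\ne0$, and otherwise take $x_j\ne0$ and $j=|i-d^\circ|$ with $b_i^\circ\ne0$. Thus $\kappa z^d/\beta(z)=\kappa^\circ z^{d^\circ}/\beta^\circ(z)$ for constants $\kappa$ and $\kappa^\circ\ne0$. It follows that $d=d^\circ$ and $\beta=\beta^\circ$, and then that $a=a^\circ$, $\omega=\omega^\circ$ and $N=N^\circ$. On every path with $x_0\ne0$, therefore,
\begin{align}\label{ratio}
\sum_i\{b_i-\rho(x_0)b_i^\circ\}x_{d-i}^2=0,\qquad\rho(x)=\frac{F(\gamma^\circ x)}{F(\gamma x)} .
\end{align}
If $\gamma=\gamma^\circ$, paths with one or two shocks give $b=b^\circ$, and we are done.

Suppose that $\gamma\ne\gamma^\circ$. Then $\rho$ is strictly monotone in $|x|$, because $x(\log\rho)'(x)=\gamma^\circ x/\sinh(\gamma^\circ x)-\gamma x/\sinh(\gamma x)$ does not vanish for $x>0$. Let $m$ be the first index with $(b_m,b_m^\circ)\ne(0,0)$, and let $\ell\ge m$ be the last index with $a_\ell>0$. Consider the path with shocks at times $0$ and $d-m$ (one shock if $m=d$), and the same path with an extra shock at time $-\ell$. The extra shock has coefficient zero in (\ref{ratio}). On both paths,
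\[
b_m=\rho(x_0)b_m^\circ .
\]
For $m\ge d$ this is (\ref{ratio}) itself. For $m<d$ it follows on subtracting the instance of (\ref{ratio}) with $\eps_{d-m}=0$. So $b_m^\circ\ne0$, and $s_0$ is the same on the two paths.

However, the extra shock can be made to raise $s_0$. If $m\le d$, then $s_0^2=h$ without it and $s_0^2>h$ with it. If $m>d$, then $b_i=0$ for $i\le d$. Up to time $0$, the only term $L_tF(\gamma x_{t-d})$ that can be nonzero on either path is then a constant multiple of $x_{-\ell}^2F(\gamma x_{d-m})$. Choose the sign of $\eps_{d-m}$ to make this term nonnegative. The extra shock then lowers no $s_t$ with $t\le0$, and it raises $s_0^2$ by at least $a_\ell x_{-\ell}^2>0$. This contradiction proves the lemma.
\hfill$\Box$

\begin{remark}
The quantity $\delta_t$ in Lemma~\ref{lem:infinite} is a version of the predimension used in the theory of exponential fields; see \cite{Kirby2010}. The count that produces left extensions in Lemma~\ref{lem:finite}(i) is of a kind familiar from resolving labelings of graphs in symbolic dynamics; see \cite{LM1995}.
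\end{remark}

\end{document}
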